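# Inverse 1-median problems under the $l_1$- and $l_\infty$-norm in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse 1-median problem asks for a cheapest change of the weights of $n$ customers, within given nonnegative bounds, that turns a given point into a 1-median. Burkard, Pleschiutschnig and Zhang solved it in $O(n\log n)$ time in the plane under the $l_1$- and $l_\infty$-norm. We treat $\mathbb R^d$, where $d$ is part of the input. For the $l_\infty$-norm we give a Las Vegas algorithm with an expected number of $O(dn)+d^{O(1)}$ arithmetic operations. For both norms we give a deterministic algorithm with $O(dn)+2^{O(d)}$ operations. The bounds do not depend on the numerical data, and the term $dn$ is best possible.

*MSC:* 90B85; 90C05; 90C08; 68W20

*Keywords:* Inverse optimization; 1-Median; Transportation problem; Strongly polynomial algorithm

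## 1. Introduction and problem statement

An inverse location problem starts from a facility at a fixed position and asks how the data must be altered to make this position optimal. Burkard, Pleschiutschnig and Zhang [6] posed this question for median problems with variable customer weights. They found greedy algorithms with running time $O(n\log n)$ for trees and for the plane under the $l_1$- or $l_\infty$-norm. They also showed that their method fails in $\mathbb R^3$, and left higher dimensions open. Later, Galavii [10] reached linear time on trees, and Afrashteh et al. [1] did so for a profit variant in the plane. Burkard et al. [5] treated Euclidean distances, and Sabol and Yoshida [15] tropical ones. For the $l_\infty$-norm in $\mathbb R^d$, Hatzl [11] gave a polynomial algorithm based on balanced flows and fractional $b$-matchings.

Further bounds follow from general methods, because the problem is a linear program with $O(d)$ linking constraints. Multidimensional search solves such programs in linear time for fixed $d$, see Zemel [18] and Megiddo and Tamir [13], and also [9]. In these bounds $n$ is multiplied by a factor at least exponential in $d$. The algorithm of Tardos [16] and the recent strongly polynomial algorithms for general linear programs, see [12], are polynomial in $d$, but of high degree in $n$.

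The $l_\infty$-case is close to the transportation problem with $n$ sources and $k=O(d)$ sinks, for which Brenner [4] obtained the bound $O(nk^2(\log n+k\log k))$. The work closest to ours is that of Tokuyama and Nakano [17]. They solve the transportation problem in expected time $O(kn)$, provided that $n\ge k^{4+\varepsilon}$ and the ratio of any two supplies is polynomial in $n$. In the inverse median problem the supplies are differences between weights and their bounds, so their ratios are arbitrary.

We show that the factor in front of $n$ can be reduced to $O(d)$ for all numerical data. Let customers $P_1,\dots,P_n\in\mathbb R^d$, $d\ge2$, have weights $w_i$ with $0\le\underline w_i\le w_i\le\bar w_i$. Raising $w_i$ costs $c_i^+\ge0$ per unit, and lowering it costs $c_i^-\ge0$ per unit. We place the prescribed facility at the origin. Customers may coincide with it.

**Inverse 1-median problem.** *Find weights $w_i^*\in[\underline w_i,\bar w_i]$ of least total cost such that the origin minimizes $\sum_i w_i^*\|P_i-X\|$ over $X\in\mathbb R^d$, or report that there are none.*

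The data are rational, and time is the number of arithmetic operations and comparisons. A Las Vegas algorithm may use fair random bits, but its answer is always correct.

**Theorem 1.1.** *The inverse 1-median problem in $\mathbb R^d$ can be solved*

*(a) under the $l_1$- or $l_\infty$-norm by a deterministic algorithm in time $O(dn)+2^{O(d)}$;*

*(b) under the $l_\infty$-norm by a Las Vegas algorithm in expected time $O(dn)+d^{O(1)}$.*

*Both algorithms use only numbers whose length is polynomial in the length of the input.*

Hence there is a constant $\alpha>0$ such that the bound is $O(dn)$ for $d\le\alpha\log n$ in (a), and for $d\le n^\alpha$ in (b). The exponents in the additive terms are large, and we have not tried to optimize them.

Let $e_k$ be the $k$th unit vector and put
$$G_i:=\{a\in\{\pm e_1,\dots,\pm e_d\}\mid a\cdot P_i=\|P_i\|_\infty\}.$$
The following criterion is well known.

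**Lemma 1.2** (Optimality criterion). *Under the $l_1$-norm the origin is a 1-median if and only if*
$$\Big|\sum_i w_i^*\operatorname{sgn}P_{ik}\Big|\le\sum_{i:P_{ik}=0}w_i^*,\qquad k=1,\dots,d.$$
*Under the $l_\infty$-norm it is a 1-median if and only if there are $x_{ia}\ge0$, $a\in G_i$, with $\sum_a x_{ia}=w_i^*$ for all $i$ and $\sum_{i,a}x_{ia}a=0$.*

**Proof.** The origin is optimal exactly when $0\in\sum_i w_i^*\,\partial\|\cdot\|(P_i)$. For the $l_1$-norm this subdifferential is a product, whose $k$th factor is $\{\operatorname{sgn}P_{ik}\}$ if $P_{ik}\ne0$ and $[-1,1]$ otherwise. For the $l_\infty$-norm it is the convex hull of $G_i$. □

**Remark.** The term $dn$ cannot be improved. Let $n$ be even and fix all weights to 1. Put half of the customers at $v$ and half at $-v$, where $v=(1,\dots,1)$ for the $l_1$-norm and $v=e_1$ for the $l_\infty$-norm. This instance is feasible, and a suitable change of any single coordinate makes it infeasible. So an algorithm that never errs must read all $dn$ coordinates.

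We write $w_i^*$ as $\underline w_i$ plus amounts taken from two *pieces*. The first piece has capacity $w_i-\underline w_i$ and unit price $-c_i^-$. The second has capacity $\bar w_i-w_i$ and unit price $c_i^+$. Since $-c_i^-\le c_i^+$, the least price of obtaining $w_i^*$ equals the cost of the change up to a constant. Pieces of capacity zero are dropped.

Two known tools are used throughout.

- *Tardos' algorithm* [16] finds optimal primal and dual solutions of a linear program with an integer constraint matrix, or shows that none exist. Its number of operations is polynomial in the encoding length of the matrix alone, and its numbers have polynomial length.
- *Weighted selection* [2,3] takes an unsorted list of keys with positive weights. In linear time it finds the shortest initial segment of the sorted order that reaches a given total weight.

Section 2 proves part (a) of the theorem, and Section 3 proves part (b).

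## 2. A deterministic algorithm for both norms

The *type* of customer $i$ is the sign vector of $P_i$ for the $l_1$-norm, and the set $G_i$ for the $l_\infty$-norm. The number $N$ of types that occur is at most $3^d$. A radix sort groups the customers by type in $O(dn)$ time.

Let $Z_t$ be the total amount taken from the pieces of type $t$, and let $U_t$ be their total capacity. By Lemma 1.2, feasibility depends only on $Z=(Z_1,\dots,Z_N)$. The feasible vectors form a polytope $\mathcal Z\subseteq\prod_t[0,U_t]$. With auxiliary variables, it is described by a linear system of size polynomial in $N$ and $d$ with coefficients $0,\pm1$.

For given $Z_t$ it is best to use the pieces of type $t$ in order of increasing price. The resulting price $F_t(Z_t)$ is convex and piecewise linear. We have to minimize $F(Z):=\sum_tF_t(Z_t)$ over $\mathcal Z$. One call of Tardos' algorithm decides whether $\mathcal Z$ is empty, so we assume that it is not.

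Cut the pieces of each type into *blocks* that are consecutive in the price order. A block of type $t$ corresponds to a closed subinterval of $[0,U_t]$ of positive length. We say that $Z$ *touches* the block if $Z_t$ lies in this interval. The set $T(Z)$ of touched blocks has at most $2N$ elements.

To *merge* a block is to replace it by one piece with the same total capacity and the capacity-weighted mean price. This replaces $F_t$ by its chord over the interval of the block. For a set $\mathcal O$ of *open* blocks, let $F^{\mathcal O}$ be the objective function after all other blocks have been merged. It is convex, and it has the following properties.

(i) $F^{\mathcal O}\ge F$, with equality at $Z$ if $T(Z)\subseteq\mathcal O$.

(ii) If $Z$ minimizes $F^{\mathcal O}$ over $\mathcal Z$ and $\mathcal O'\cap T(Z)=\mathcal O\cap T(Z)$, then $Z$ also minimizes $F^{\mathcal O'}$.

Property (ii) holds because the two convex functions agree near $Z$.

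The next lemma shows that only a few blocks have to be opened. Its counting argument is modelled on that of Clarkson [7] for linear programs with few variables.

**Lemma 2.1.** *Put $\mathcal O_0:=\emptyset$. For $j=0,1,\dots$, let $Z^j$ be any minimizer of $F^{\mathcal O_j}$ over $\mathcal Z$, and put $\mathcal O_{j+1}:=\mathcal O_j\cup T(Z^j)$. Then $Z^{2N}$ minimizes $F$ over $\mathcal Z$.*

**Proof.** Fix a minimizer $Z^*$ of $F$. The $2N+1$ sets $T(Z^j)\setminus\mathcal O_j$, $0\le j\le2N$, are pairwise disjoint. Hence one of them, with index $j$ say, misses $T(Z^*)$. Let $\mathcal O'$ consist of all blocks outside this set. By (ii), $Z^j$ minimizes $F^{\mathcal O'}$. Since $T(Z^*)\subseteq\mathcal O'$, property (i) gives
$$F(Z^j)\le F^{\mathcal O'}(Z^j)\le F^{\mathcal O'}(Z^*)=F(Z^*).$$
For $l>j$ we have $T(Z^j)\subseteq\mathcal O_l$, and therefore
$$F(Z^l)\le F^{\mathcal O_l}(Z^l)\le F^{\mathcal O_l}(Z^j)=F(Z^j).$$
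Thus $Z^j$ and all later vectors minimize $F$. □

Minimizing $F^{\mathcal O}$ is a problem of the same kind with fewer pieces, so we can proceed recursively. Put $s:=2N+1$, and let $K$ be the power of two with $4s^3\le K<8s^3$.

**Algorithm 1.** Minimizes $F$ over $\mathcal Z$ for a list of $m$ pieces.

1. If $m<10s^6$, solve the problem by Tardos' algorithm and return the vector $Z$.
2. By $\log_2K$ rounds of median splitting, cut the $m_t$ pieces of each type $t$ into at most $K$ blocks of at most $\lceil m_t/K\rceil$ pieces. Put $\mathcal O:=\emptyset$.
3. Repeat $s$ times: compute a minimizer $Z$ of $F^{\mathcal O}$ recursively, and add $T(Z)$ to $\mathcal O$.
4. Return the last vector $Z$.

**Proposition 2.2.** *Under the $l_1$- or $l_\infty$-norm, an inverse 1-median problem with $N$ customer types can be solved deterministically in time $O(dn)+(N+d)^{O(1)}$.*

**Proof.** Algorithm 1 is correct by Lemma 2.1. In each recursive call at most $4N$ blocks of each type are open. Since $m\ge10s^6$, the number of pieces in the call is at most
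$$NK+4N\Big(\frac mK+N\Big)\le5s^4+\frac m{2s^2}\le\frac m{s^2}.$$
Apart from the recursive calls, Steps 2 and 3 take $O(m\log s)$ time.

Initially there are at most $2n$ pieces. At depth $j$ of the recursion there are at most $s^j$ calls, each with at most $2n/s^{2j}$ pieces. So Steps 2 and 3 take $O(n\log s)=O(dn)$ time in total, and there are $O(\sqrt n)$ calls. One execution of Step 1 takes time at most $B=(N+d)^{O(1)}$, and $\sqrt n\,B\le n+B^2$. Finally, one weighted selection per type recovers the weights from $Z$ in $O(n)$ time. □

Every piece that occurs results from merging original pieces, so all numbers have polynomial length. As $N\le3^d$, Theorem 1.1(a) follows.

## 3. The inverse 1-median problem under the $l_\infty$-norm

To remove the exponential term we study a transportation problem with signs. Let
$$\mathcal A:=\{0,\pm e_1,\dots,\pm e_d\},\qquad r:=|\mathcal A|=2d+1.$$
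There are $m$ *items*. Item $i$ has a supply $u_i>0$, a nonempty set $A_i\subseteq\mathcal A$ of *options*, and integer costs $c_{ia}$ with $|c_{ia}|\le C$, where $C\ge1$ is an integer. For a given vector $b$ the problem reads
$$\min\sum_{i,a}c_{ia}x_{ia}\quad\text{s.t.}\quad\sum_{a\in A_i}x_{ia}=u_i\ \ (1\le i\le m),\qquad\sum_{i,a}x_{ia}a=b,\qquad x\ge0.\tag{1}$$
The reduction of the location problem to (1) is given in Section 3.1.

For a set $I$ of items put $E(I):=\sum_{i\in I}|A_i|$ and
$$f_{I,b}(y):=\sum_{i\in I}u_i\max_{a\in A_i}(a\cdot y-c_{ia})-b\cdot y.$$
For the full instance we write $E$ and $f$. An option that attains the maximum is *tight* at $y$. An item with several tight options is *tied* at $y$. The dual of (1) consists in minimizing $f$. By complementary slackness, a feasible $x$ and a point $y$ are both optimal if and only if $x$ uses only options that are tight at $y$.

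Let $\mathcal D$ be the set of nonzero differences of two vectors of $\mathcal A$. It is symmetric, contains the unit vectors, and has at most $r^2$ elements. A *shift* of item $i$ from option $a$ to option $a'$ has direction $a'-a\in\mathcal D$ and cost $c_{ia'}-c_{ia}$. We first recall the half-integrality of bidirected incidence matrices.

**Lemma 3.1.** *The inverse of a nonsingular $d\times d$ matrix with rows in $\mathcal D$ has entries in $\{0,\pm\frac12,\pm1\}$. If $v=\sum\lambda_hh$ with linearly independent $h\in\mathcal D$, then $|\lambda_h|\le\|v\|_1$, and the $\lambda_h$ are half-integral if $v$ is integral.*

**Proof.** An equation $h\cdot y=0$ has the form $y_k=0$ or $y_k=\pm y_l$. So the one-dimensional kernel of any $d-1$ rows is spanned by a $\{0,\pm1\}$-vector. Its product with the remaining row is $\pm1$ or $\pm2$. This proves the first claim. For the second, extend the given vectors to a basis by unit vectors. □

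Next we make ties rare. Number the options by a bijection $\iota:\mathcal A\to\{0,\dots,2d\}$, and put
$$c'_{ia}:=Lc_{ia}+i\,\iota(a),\qquad L:=8d(d+1)m+1.$$

**Lemma 3.2.** *Every optimal solution of (1) for the costs $c'$ is optimal for $c$. For fixed $a\ne a'$, the numbers $c'_{ia'}-c'_{ia}$ of different items are different. In particular, under $c'$ at most $r^2$ items are tied at any point.*

**Proof.** Let $x$ be feasible but not optimal for $c$. A cheaper solution differs from $x$ by a nonnegative combination of shifts with total direction zero, each starting at an option used by $x$. Decompose this combination into extreme rays of the cone of all such combinations. One ray has negative $c$-cost, and its at most $d+1$ directions are minimally dependent. By Lemma 3.1 its coefficients can be scaled to integers between 1 and 4. Its $c'$-cost is then at most $-L+4(d+1)\cdot2dm<0$. A small multiple of it improves $x$ with respect to $c'$.

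For items $i\ne l$, the two numbers in the second claim differ by $(i-l)(\iota(a')-\iota(a))$ modulo $L$. This is a nonzero integer of absolute value less than $L$. Hence at any point, each pair of options is tight for at most one item. □

From now on $c$ denotes the perturbed costs. Put $R:=2d(LC+2dm)$ and $Q_0:=[-R,R]^d$. If (1) is feasible, then $f$ attains its minimum at a vertex of the arrangement of the hyperplanes $(a'-a)\cdot y=c_{ia'}-c_{ia}$ and $y_k=0$. By Lemma 3.1 this vertex lies in $Q_0$.

It therefore suffices to find a minimizer $q$ of $f$ over $Q_0$. Given $q$, we put each untied item on its tight option. Tardos' algorithm then distributes the at most $r^2$ tied items among their tight options so that the constraints of (1) hold. If this succeeds, the solution is optimal. Otherwise (1) is infeasible.

Our algorithm confines the minimizers to smaller and smaller nonempty polytopes
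$$Q=\{y\mid h\cdot y\le D_h\text{ for all }h\in\mathcal D\},\qquad D_h\in\mathbb Z.\tag{2}$$
The cube $Q_0$ has this form. For nonnegative $x$ and $\varphi$ with $\sum_ax_{ia}=u_i$ for $i\in I$, we call
$$\sum_{i\in I}\sum_ax_{ia}a+\sum_h\varphi_hh-b$$
the *excess* of $(x,\varphi)$. Minimizing $f_{I,b}$ over $Q$ is dual to the program
$$\min\ \sum_{i\in I}\sum_ac_{ia}x_{ia}+\sum_hD_h\varphi_h\quad\text{over all }(x,\varphi)\text{ with excess }0.\tag{3}$$
Both problems have optimal solutions. We call $(x,\varphi)$ a *plan for $I$ at $y\in Q$* if $x$ uses only options that are tight at $y$, and $\varphi_h>0$ only if $h\cdot y=D_h$. The *error* of a plan is the $l_1$-norm of its excess. An optimal solution of (3) is a plan at every minimizer of $f_{I,b}$ over $Q$.

We need a proximity bound of the kind proved by Cook et al. [8].

**Lemma 3.3.** *If $(x,\varphi)$ is a plan with error at most $\delta$, then (3) has an optimal solution $(x^*,\varphi^*)$ with*
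$$\sum_{i,a}\max(x_{ia}-x^*_{ia},0)+\sum_h|\varphi_h-\varphi_h^*|\le d\delta.$$

**Proof.** Let the plan be at $y$, with excess $g$. A *move* is a shift, an increase of some $\varphi_h$ (direction $h$, cost $D_h$), or a decrease of some $\varphi_h$ (direction $-h$, cost $-D_h$). Every optimal solution is reached from the plan by a nonnegative combination of moves, each of which changes variables only towards their final values. Choose the solution and the combination so that the number of moves is least. The total direction is $-g$.

These moves decrease only variables that are positive in the plan. So a move with direction $h$ costs at least $h\cdot y$. Suppose that some nontrivial nonnegative combination of the moves had direction zero. Its cost would be nonnegative. Subtracting a suitable multiple of it would eliminate a move while preserving feasibility and optimality, a contradiction.

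Hence the nonnegative combinations of these moves with direction $-g$ form a bounded polyhedron. A vertex of it uses at most $d$ linearly independent directions, so its coefficients sum to at most $d\delta$ by Lemma 3.1. The same bound holds on the whole polyhedron. □

The error of a plan can be reduced by solving (3) for a random sample of the items. Refinement by sampling goes back to Tokuyama and Nakano [17]. The version needed here is proved in the appendix.

**Lemma 3.4.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $\theta\ge100r^7\ln(2m+1)$ be an integer. From a plan for a set $J$ with error at most $\delta$, where $\delta>0$, one can compute a plan for $J$ with error at most $\delta/\theta$, together with its point in $Q$, in expected time $O(E(J)+\theta^\kappa)$.*

We choose an admissible $\theta\ge m^{1/(4\kappa)}$ with $\theta=O(m^{1/(4\kappa)}+r^7\log(2m))$, and put $M:=8mr^3$. A constant number of applications of Lemma 3.4 then reduces the error by any fixed power of $M$.

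This does not yet give a linear bound, since the supplies may occupy $m$ different orders of magnitude. We can afford neither to read all items at each order nor to solve a linear program at each order. The first difficulty is met by ignoring very light items and eliminating heavy ones, in the spirit of Tardos [16] and Orlin [14]. For the second, we let a central point of $Q$ predict the options of the items, heaviest first. We skip all orders of magnitude until the prediction fails. Each failure will cut $Q$ deeply, so there are few failures.

One more definition is needed. Let $U$ be the linear space parallel to the affine hull of $Q$. It is given by the equations $h\cdot y=0$ for those $h\in\mathcal D$ that are constant on $Q$. Hence it has a basis of $\{0,\pm1\}$-vectors $\zeta$ with disjoint supports. If $\pi$ is the orthogonal projection onto $U$, we put
$$\|v\|_Q:=\|\pi v\|_1=\sum_\zeta|\zeta\cdot v|\le\|v\|_1.$$
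This seminorm vanishes on $U^\perp$. It can be updated in constant time when a multiple of an option is added to $v$.

**Algorithm 2.** Minimizes $f$ over $Q_0$.

0. Let $I$ be the list of all items, sorted by decreasing supply. Put $Q:=Q_0$.
1. For each $h\in\mathcal D$ find a point of $Q$ that minimizes $h\cdot y$. Let $q$ be the average of these points, and determine $U$. Let $a_i$ denote an option of item $i$ that is tight at $q$; it is computed only when needed.
2. Put $g:=-b$ and scan $I$ in order. As long as there is a next item $i$ and $\|g\|_Q\le Mu_i$, add $u_ia_i$ to $g$. Then put $\delta:=\|g\|_Q$. If $\delta=0$, return $q$.
3. Let $J:=\{i\in I\mid u_i\ge\delta/M^4\}$. Construct a plan for $J$ at $q$ with error at most $2\delta$. By Lemma 3.4, turn it into a plan $(x,\varphi)$ for $J$ with error at most $\delta/M^3$.
4. Call a variable *large* if it exceeds $r\delta/M^3$, and call $i\in I$ *heavy* if $u_i\ge\delta/M^2$. For each large $x_{ia}$ of a heavy item, add to $Q$ the inequalities $(a'-a)\cdot y\le c_{ia'}-c_{ia}$, $a'\in A_i\setminus\{a\}$. For each large $\varphi_h$, add $h\cdot y\ge D_h$. Afterwards keep only the strongest inequality for each direction.
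5. For each heavy item choose an option $a_i^*$ whose variable is large, subtract $u_ia_i^*$ from $b$, and delete $i$ from $I$. Go to Step 1.

We call one pass through Steps 1–5 a *round*, and mark the data after a round by primes.

**Lemma 3.5.** *All steps can be carried out. The polytope $Q$ always contains all minimizers of $f$ over $Q_0$, and $f-f_{I,b}$ is constant on $Q$. A returned point is such a minimizer. After each completed round,*
$$\|b'\|_{Q'}+\sum_{i\in I'}u_i\le\delta/M.\tag{4}$$

**Proof.** The two invariants hold initially. Assume that they hold at the start of a round. Then the minimizers of $f$ over $Q_0$ are exactly those of $f_{I,b}$ over $Q$. If $\delta=0$, all items of $I$ were added in Step 2. In this case $g$ is a subgradient of $f_{I,b}$ at $q$ that is orthogonal to $U$, so $q$ is a minimizer.

Let $\delta>0$. If $l$ is the last item added in Step 2, then $\delta\le(M+1)u_l$. So all added items belong to $J$. All other items have supply less than $\delta/M$, and hence total supply at most $\delta/2$. With $g_J:=\sum_{i\in J}u_ia_i-b$ and $g_I:=\sum_{i\in I}u_ia_i-b$, we obtain
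$$\|g_J\|_Q\le2\delta,\qquad\|g_I\|_Q\ge\delta/2.\tag{5}$$

The space $U^\perp$ is the normal cone of $Q$ at a relative interior point. So it is generated, as a cone, by the $h$ for which $h\cdot y=D_h$ on all of $Q$. Tardos' algorithm thus finds $\varphi\ge0$, supported on these $h$, with $\sum\varphi_hh=\pi g_J-g_J$. Together with the options $a_i$, this is a plan for $J$ at $q$ with excess $\pi g_J$. By (5), it can start Step 3.

Now consider the plan $(x,\varphi)$ at the end of Step 3. For the sake of the argument, extend it to $I$ by putting the items outside $J$ on tight options. The extended plan has error at most $\delta/M^3+m\delta/M^4\le2\delta/M^3$. Since $r>2d$, Lemma 3.3 shows that all large variables are positive in some optimal solution of (3). Therefore all minimizers satisfy the inequalities added in Step 4.

A heavy item has a variable of value at least $\delta/(rM^2)>r\delta/M^3$, so $a_i^*$ exists. This option is tight on all of $Q'$. Hence $f_{I,b}-f_{I',b'}$ is constant on $Q'$, and both invariants are preserved.

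To prove (4), let $v$ be the excess of the plan for $J$. Then
$$b'=\sum_{i\text{ heavy}}\sum_ax_{ia}(a-a_i^*)+\sum_h\varphi_hh+\sum_{i\in J\cap I'}\sum_ax_{ia}a-v.$$
In the first two sums, the direction belonging to a large variable is constant on $Q'$, so its seminorm is zero. The remaining terms of these sums contribute at most
$$2(mr+r^2)\,r\delta/M^3\le\delta/(2M^2).$$
Moreover, $\|v\|_1\le\delta/(2M^2)$ and $\sum_{i\in I'}u_i\le m\delta/M^2$. The left side of (4) is thus at most $(2m+1)\delta/M^2\le\delta/M$. □

The next lemma removes the dependence on the supplies.

**Lemma 3.6.** *Algorithm 2 performs $O(r^4\log R)$ rounds.*

**Proof.** We claim that after each completed round either $\dim Q'<\dim Q$, or $q$ is not in the relative interior of $Q'$. Suppose that both fail. Then $Q$ and $Q'$ have the same space $U$ and the same seminorm. For a heavy item $i$, the affine function
$$(a_i^*\cdot y-c_{ia_i^*})-(a_i\cdot y-c_{ia_i})$$
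is nonnegative on $Q'$ and vanishes at the relative interior point $q$. So it vanishes on $Q'$, and $a_i^*-a_i\in U^\perp$. By (4),
$$\|g_I\|_Q=\Big\|\sum_{i\in I'}u_ia_i-b'\Big\|_{Q'}\le\delta/M,$$
which contradicts (5). This proves the claim.

For $h\in\mathcal D$ consider the width $\omega_h(Q):=\max_Qh\cdot y-\min_Qh\cdot y$. If the dimension drops, some positive width becomes zero. Otherwise, by the claim, some $h$ with $\omega_h(Q)>0$ satisfies $D'_h\le h\cdot q$. One of the at most $r^2$ points averaged in Step 1 minimizes $h\cdot y$. Hence
$$\omega_h(Q')\le h\cdot q-\min_Qh\cdot y\le(1-r^{-2})\,\omega_h(Q).$$

Widths never increase, and initially they are at most $4R$. By Lemma 3.1 the vertices of a polytope (2) are half-integral, so a positive width is at least $1/2$. Each of the at most $r^2$ widths can therefore shrink in this way only $O(r^2\log R)$ times. □

**Proposition 3.7.** *Problem (1), with arbitrary supplies and right-hand side and with integer costs of absolute value at most $C$, can be solved by a Las Vegas algorithm in expected time*
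$$O(E+m\log m)+(d\log(2C))^{O(1)}.$$

**Proof.** Correctness follows from Lemmas 3.2, 3.5 and 3.6. The set $J$ is an initial segment of the sorted list, and at most $r^2$ items have more than one positive variable. So a completed round takes expected time $O(E(J)+\theta^\kappa)+d^{O(1)}$. The last round and the recovery of $x$ take $O(E)+d^{O(1)}$ time.

By (4), the value $\delta$ falls by a factor of at least $M$ from one round to the next. An item that enters $J$ is therefore heavy at most two rounds later, unless the algorithm stops first. Thus the numbers $E(J)$ of all rounds sum to at most $3E$.

By Lemma 3.6 and the choice of $\theta$, the remaining work apart from sorting is
$$m^{1/4}(d\log(2mC))^{O(1)}=O(\sqrt m)\,(d\log(2C))^{O(1)}=O(m)+(d\log(2C))^{O(1)}.\qquad\square$$

In every round, $\delta$ and the coordinates of $b$ are signed sums of input numbers, and $D_h$ is an integer with $|D_h|\le2R$. The linear programs solved have data obtained from such sums by scaling with bounded powers of $M$ and $\theta$ and adding. So all numbers have polynomial length. If all options are positive unit vectors, (1) is the ordinary transportation problem with $d$ sinks.

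### 3.1. Reduction of the location problem

By Lemma 1.2, the inverse 1-median problem under the $l_\infty$-norm takes the form (1) with $b=0$ and the following items.

- Each positive lower bound $\underline w_i$ gives an item with this supply, whose options are the elements of $G_i$, at cost 0.
- Each piece of customer $i$ with capacity $u$ and price $\gamma$ gives an item with supply $u$. Its options are the elements of $G_i$, at cost $\gamma$, and the option 0, at cost 0.

Thus $m\le3n$ and $E=O(dn)$. The prices need not be small integers, but only their signs and the order of their absolute values matter.

**Lemma 3.8.** *Let $\gamma_1<\gamma_2<\cdots$ be the distinct nonzero absolute values of the prices. Replace each price $\pm\gamma_j$ by $\pm j$. Then every optimal solution for the new prices is optimal for the original ones.*

**Proof.** Choose an odd, strictly increasing function $\psi:\mathbb R\to\mathbb R$ with $\psi(j)=\gamma_j$. Let $x$ be optimal for the new prices, and let $y$ be a point at which all options used by $x$ are tight. Put $\bar y:=(\psi(y_1),\dots,\psi(y_d))$. Then $a\cdot\bar y=\psi(a\cdot y)$ for all $a\in\mathcal A$. The tight options of an item depend only on the order relations among its price and the numbers $a\cdot y$, $a\in G_i$. So all options used by $x$ are tight at $\bar y$ for the original prices. □

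We can now prove Theorem 1.1(b).

**Proposition 3.9.** *The inverse 1-median problem in $\mathbb R^d$ under the $l_\infty$-norm can be solved by a Las Vegas algorithm in expected time $O(dn)+d^{O(1)}$.*

**Proof.** Choose a constant $\beta$ such that the bound of Theorem 1.1(a) is $O(dn+2^{\beta d})$. If $n\ge2^{\beta d}$, that bound is $O(dn)$.

Otherwise $\log n=O(d)$. We sort the prices and apply Lemma 3.8, and then Proposition 3.7 with $C=2n$. The expected time is
$$O(dn+n\log n)+(d\log(4n))^{O(1)}=O(dn)+d^{O(1)}.\qquad\square$$

### 3.2. Outlook

For the $l_1$-norm our additive term remains exponential in $d$. If the customers lie in $\{\pm1\}^d$, the conditions of Lemma 1.2 are equations with an arbitrary $\pm1$-matrix. Such matrices have no analogue of Lemma 3.1, so a bound $O(dn)+d^{O(1)}$ would need other methods. For the $l_\infty$-norm, randomness enters only through Lemma 3.4. A deterministic version of that lemma would make Theorem 1.1(b) deterministic.

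## Appendix

We prove Lemma 3.4. We describe a trial that takes expected time $O(E(J))+\theta^{O(1)}$ and yields a plan with error at most $\delta/\theta$ with probability at least $1/2$. The error can be computed within the same time, so it suffices to repeat the trial until it succeeds.

*The sample.* Let the given plan be at $y$. Let $J_0$ be the set of the at most $r^2$ items of $J$ that are tied at $y$. For $i\in J\setminus J_0$, let $a_i$ now denote the tight option at $y$.

For each ordered pair $a\ne a'$, consider the items $i\in J\setminus J_0$ with $a_i=a$ and $a'\in A_i$, ordered by increasing $c_{ia'}-c_{ia}$. These keys are distinct by Lemma 3.2. Let $H(a,a')$ be the shortest initial segment with total supply at least $2d\delta$, or the whole list if there is none. Weighted selection finds all segments in time $O(E(J)+r^2)$. Let $H$ be their union.

Put $\tau:=\delta/\theta^3$, and call $i\in H$ *light* if $u_i<\tau$. Without its last item, each segment has supply less than $2d\delta$. Therefore
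$$\sum_{i\text{ light}}u_i\le r^3\delta,\qquad\sum_{i\in H}\min(1,u_i/\tau)\le r^3\theta^3.\tag{A.1}$$

Define new supplies as follows.

- Independently for each light item, let $\hat u_i:=\tau$ with probability $u_i/\tau$, and $\hat u_i:=0$ otherwise. Comparing random bits with the binary expansion of $u_i/\tau$ does this in constant expected time.
- For the other items of $H\cup J_0$, let $\hat u_i:=u_i$. We call these items *retained*.
- For all remaining items, let $\hat u_i:=0$.

Put
$$\hat b:=b-\sum_{i\in J\setminus J_0}(u_i-\hat u_i)a_i.$$
The sampled instance consists of $Q$, $\hat b$ and the items with $\hat u_i>0$. It has a plan at $y$ with the same excess as the given plan: keep $\varphi$ and the distribution of $J_0$, and put every other item on $a_i$.

*The new plan.* If more than $4r^3\theta^3$ items of $H$ have $\hat u_i>0$, we abandon the trial. By (A.1) and Markov's inequality, this has probability at most $1/4$. Otherwise Tardos' algorithm solves (3) for the sampled instance in time $\theta^{O(1)}$. Let $(\hat x,\hat\varphi)$ and $y'\in Q$ be the primal and dual solutions.

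For $i\in J$ let $\sigma_i(y')$ be the option with the least number $\iota$ among those tight at $y'$. Distribute the retained items according to $\hat x$, put every other item of $J$ entirely on $\sigma_i(y')$, and keep $\hat\varphi$. This is a plan for $J$ at $y'$.

*A likely event.* Put $\eta:=\delta/(r\theta)$. For fixed coefficients $\mu_i\in[-2,2]$, consider
$$S=\sum_{i\text{ light}}\mu_i(\hat u_i-u_i).$$
Its terms are independent, have mean zero, and are at most $2\tau$ in absolute value. By (A.1) its variance is at most $4\tau r^3\delta$. Bernstein's inequality gives
$$\Pr(|S|>\eta)\le2\exp\Big(-\frac{\eta^2}{10\tau r^3\delta}\Big)=2\exp\Big(-\frac\theta{10r^5}\Big)\le2(2m+1)^{-10r^2}.$$

For a point $z\in\mathbb R^d$, the pattern $(\sigma_i(z))_i$ is determined by the position of each number $(a'-a)\cdot z$ among the at most $m$ values $c_{ia'}-c_{ia}$. So there are at most $(2m+1)^{r^2}$ patterns. Take a union bound over all patterns and coordinates, and over all segments. With probability at least $3/4$ we then have both
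$$\Big\|\sum_{i\text{ light}}(u_i-\hat u_i)(\sigma_i(z)-a_i)\Big\|_1\le d\eta\qquad\text{for all }z\in\mathbb R^d,\tag{A.2}$$
$$\Big|\sum_{i\in H(a,a')}(u_i-\hat u_i)\Big|\le\eta\qquad\text{for all }a\ne a'.\tag{A.3}$$
Thus, with probability at least $1/2$, the trial is not abandoned and (A.2) and (A.3) hold. We assume this from now on.

*The error.* We first show that $\sigma_i(y')=a_i$ for every $i\in J\setminus(H\cup J_0)$. Put $a:=a_i$ and let $a'\in A_i\setminus\{a\}$. Since $i\notin H(a,a')$, this segment has supply at least $2d\delta$. By (A.3) its sampled supply exceeds $d\delta$. Apply Lemma 3.3 to the sampled instance and its plan at $y$. It gives an optimal solution in which some item $l\in H(a,a')$ still uses option $a$. Hence $a$ is tight for $l$ at $y'$, and
$$(a'-a)\cdot y'\le c_{la'}-c_{la}<c_{ia'}-c_{ia}.$$
As $a'$ was arbitrary, $a_i$ is the only tight option of item $i$ at $y'$.

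Now subtract the excess of $(\hat x,\hat\varphi)$ in the sampled instance, which is zero, from the excess of the new plan. The retained items cancel, and by the preceding paragraph so do the items outside $H\cup J_0$. The new excess is therefore
$$\sum_{i\text{ light}}(u_i-\hat u_i)(\sigma_i(y')-a_i)+\sum_{i\text{ light}}\Big(\hat u_i\sigma_i(y')-\sum_a\hat x_{ia}a\Big),$$
where $\hat x_{ia}=0$ if $\hat u_i=0$. The first sum has norm at most $d\eta$ by (A.2). A term of the second sum vanishes unless its item is tied at $y'$, and then its norm is at most $2\tau$. By Lemma 3.2 the error is at most
$$d\eta+2r^2\tau\le\frac\delta{2\theta}+\frac\delta{2\theta}=\frac\delta\theta.\qquad\square$$
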